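# Tight Bounds for Label Efficient Learning with Error Correcting Output Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcan, Dick and Mansour showed that if a linear output code in $\mathbb R^d$ makes at most $\beta$ bit errors and has Hamming distance $2\beta+d+1$, then one label per cluster suffices for learning. They leave the number of clusters uncontrolled and use an unlabeled sample exponential in $d$. We determine how far this can be improved when the density is bounded above and below on the region that the code can decode. Write the distance as $2\beta+k$. An accuracy-independent number of labels suffices exactly when $k\ge2$. For $L$ classes, $L\binom{\beta+d}{d}$ labels then suffice, and we construct codes on which every learner needs this many, up to a factor $O(k)$. For $2\le k\le d$, the optimal error from $n$ unlabeled examples is $\Theta(n^{-k})$, and labeling all of them does not improve it. Finally, at distance $2\beta+d+1$, a somewhat larger label budget, still optimal up to a constant for fixed $\beta$, makes the unlabeled sample complexity polynomial in the dimension.

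## 1 Introduction

**Motivation:** An output code gives each of $L$ classes a binary codeword and predicts each bit with its own classifier. Balcan, Dick and Mansour (2017), henceforth BDM, observed that an accurate *linear* output code restricts where the data can lie. If the predicted word is always within distance $\beta$ of the correct one, and the codewords are $2\beta+d+1$ apart, then the classes are separated by some gap $g>0$. For densities with $C$-thick level sets, their single-linkage learner reaches error $\epsilon$ with $N$ labels and
$$\tilde O\big(\epsilon^{-2}\big((4C)^{2d}d^{d+1}/g^{2d}+N\big)\big)$$
unlabeled examples, where $N$ is the number of high-density clusters. How large can $N$ be, and must every cluster be queried? Must the distance grow with $d$? BDM also ask for conditions under which far fewer unlabeled examples suffice.

**Overview:** We answer these questions under the condition that BDM use in their other two settings: the density is bounded above and below on the union of the class regions. This condition is incomparable with thick level sets, and our hard instances satisfy both. We write the distance as $2\beta+k$ and call $k$ the *surplus*. The radius $\beta$ governs the number of labels, and the surplus governs the number of unlabeled examples.

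**The number of labels:** With surplus one, $\log_2(1/\epsilon)-O(1)$ labels can be necessary. With surplus at least two and hyperplanes in general position, $L\binom{\beta+d}{d}$ labels suffice for every $\epsilon$. Theorem 1 constructs codes that force about
$$\frac{L-1}{k+1}\binom{\beta+d}{d}$$
queries, even from a learner that knows the distribution. The loss of $k+1$ disappears when either of $\beta,d$ tends to infinity with the other parameters fixed. At the distance assumed by BDM, the bound is exponential in $\min(\beta,d)$.

**The unlabeled rate:** When $k\le d$ the classes may touch, but only in codimension at least $k$. Theorem 2 shows that, for each code in general position, this codimension is the exact exponent of the local minimax error. The worst-case unlabeled sample complexity is therefore $\Theta(\epsilon^{-1/k})$ for $2\le k\le d$. For $k>d$ it is $O(\log(1/\epsilon))$.

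**The dimension:** The constants in these rates can be exponential in $d$. For classes separated by a gap $g$, Theorem 3 gives a learner whose unlabeled sample is polynomial in $d$, $1/g$ and the other parameters. For fixed $\beta$, its label count is within a constant factor of our lower bound.

All results concern sample sizes in the realizable case. We make no claim about running time.

## 2 Related Work

Error correcting output codes are due to Dietterich and Bakiri (1995). Kumoi et al. (2026) study how their distance affects the error when the binary classifiers are noisy. We know of no earlier lower bounds for the model of BDM, and of no improvement to their guarantee for error correcting codes.

Hiding one exceptional region among many is a standard route to active learning lower bounds (Dasgupta, 2004; Hanneke and Yang, 2015). Those arguments choose the support freely. Here the code dictates the support, so the work lies in finding many codes with the same support. Sharma (2026) studies label and unlabeled budgets for a single halfspace, where the number of labels grows with the accuracy.

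The cluster assumption is analyzed by Rigollet (2007) and Singh et al. (2008). Rates faster than $1/n$ are known under margin conditions (Audibert and Tsybakov, 2007; Shen and Wang, 2007). Our exponent is instead determined by the code, and is attained with a bounded number of labels. We use minimum-volume support estimation (see Korostelev and Tsybakov, 1993) and localization in the style of Giné and Koltchinskii (2006). The idea of locating hyperplanes from empty regions is taken from BDM.

Lemma 1 is a variant of the bounds of Clarkson (1993) and Matoušek (1995) on local minima in arrangements. We prove it with the set-pair inequality, which Alon and Kalai (1985) used for the upper bound theorem. Lemma 7 is a volumetric analogue, based on the sampling method of Clarkson and Shor (1989). Its key step, Lemma 6, is related to work on deleting a facet of a polytope (Reisner et al., 2001) and to the volumetric Helly number $2d$ (Bárány et al., 1982).

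## 3 Preliminaries

The instance space $\mathcal X\subset\mathbb R^d$ is a cube of diameter one. A *code* consists of a matrix $C\in\{\pm1\}^{L\times m}$, affine functions $h_1,\dots,h_m$ with unit normals, and an integer radius $\beta\ge0$. The *constraints* of class $i$ are the halfspaces $C_{ij}h_j(x)\ge0$. Let $V_i(x)\subset[m]$ index those that $x$ violates, and define
$$K_i=\{x\in\mathcal X:|V_i(x)|\le\beta\},\qquad K=\bigcup_iK_i,\qquad Q_i(x)=\{y\in\mathcal X:V_i(y)\subset V_i(x)\}.$$
We call $K$ the *decodable region*. A class may be empty. For $x\in K_i$, the set $Q_i(x)$ is compact and convex, and $x\in Q_i(x)\subset K_i$.

The code has *surplus* $k$ if its rows are at Hamming distance at least $2\beta+k$. A point of $K_i\cap K_{i'}$ with $i\ne i'$ then satisfies at least $k$ pairs of opposite constraints, so it lies on at least $k$ hyperplanes. The target $f^*$ equals $i$ on $K_i$, with ties going to the smaller index.

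**Assumption 1.** The target comes from a code with surplus $k\ge1$. The data distribution $P$ has a density $p$ with $0<c_{\rm lb}\le p\le c_{\rm ub}$ on $K$ and $p=0$ elsewhere.

The *arrangement* of a code consists of its hyperplanes and the $2d$ facet hyperplanes of $\mathcal X$. It is in *general position* if the members through any point of $\mathcal X$ have linearly independent normals. With $k\ge d+1$, this implies the error correcting assumption of BDM. The compact sets $K_i$ are then disjoint, so they have a gap $g>0$.

A learner knows the numerical parameters but not the code. It receives $n$ independent draws from $P$, adaptively queries some of their labels, and outputs $\hat f$. Its error is $P(\hat f\ne f^*)$.

We use three published results.

- **Set pairs** (Frankl, 1982). Suppose $|A_s|\le a$, $|B_s|\le b$ and $A_s\cap B_s=\emptyset$ for $s\in[N]$, and $A_s\cap B_t\neq\emptyset$ for $s<t$. Then $N\le\binom{a+b}{b}$.
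- **Nets** (Blumer et al., 1989). For a family of VC dimension $D$, the probability that $n\ge8/\alpha$ draws miss some member of mass at least $\alpha$ is at most $2(2n+1)^D2^{-\alpha n/2}$.
- **Isoperimetry** (Dyer and Frieze, 1991). If a convex body of diameter at most one is partitioned into measurable sets $A,A',Z$ with $\operatorname{dist}(A,A')\ge g$, then $\operatorname{Vol}(Z)\ge g\min\{\operatorname{Vol}(A),\operatorname{Vol}(A')\}$.

## 4 The Number of Labels

We first bound the number of clusters, independently of the length of the code.

**Lemma 1.** *Each $K_i$ has at most $\binom{\beta+d}{d}$ connected components.*

*Proof.* The set $K_i$ is a finite union of compact convex sets. Choose a minimizer $x_s$ of $\phi(x)=\|x\|^2$ in each component, ordered so that $\phi(x_1)\le\phi(x_2)\le\cdots$. Put $A_s=V_i(x_s)$.

The point $x_t$ minimizes $\phi$ on $Q_i(x_t)$. Hence the convex set $\mathcal X\cap\{\phi<\phi(x_t)\}$ and the constraints outside $A_t$ have empty intersection. By Helly's theorem, at most $d+1$ of these sets already have empty intersection. The first set is among them, since the others all contain $x_t$.

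So there is a set $B_t$ of at most $d$ constraints, disjoint from $A_t$, subject to which $x_t$ minimizes $\phi$ on $\mathcal X$. By strict convexity it is the only minimizer. For $s<t$, the point $x_s$ therefore violates a constraint in $B_t$. The set-pair inequality completes the proof. ∎

A learner might hope to query only some components and infer the rest from the code. The following structure prevents this. Call a system of halfspaces *simple* if the boundaries through any point have independent normals.

**Definition 1.** A *haystack of size $N$* consists of disjoint $d$-simplices $T_1,\dots,T_N\subset\mathbb R^d$, with volumes within a factor two of each other, and simple systems $\mathcal S_0,\dots,\mathcal S_N$ of closed halfspaces, such that:

1. The points violating at most $\beta$ members of $\mathcal S_0$ form $\bigcup_uT_u$.
2. For $v\ge1$, the points violating at most $\beta$ members of $\mathcal S_v$ form $\bigcup_{u\ne v}T_u$.
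3. For $v\ge1$, $T_v$ is a closed cell of $\mathcal S_v$, and its interior points violate at least $\beta+k$ members.

**Lemma 2.** *For all $d,k\ge1$ and $\beta\ge0$ there is a haystack of size $\binom{\beta+d-1}{d-1}$. If $\beta\ge k$, there is also one of size $\binom{\beta-k+d}{d}$.*

*Proof.* The first construction places the simplices on a sphere. Let $A$ be the set of $a\in\mathbb Z_{\ge0}^d$ with sum $\beta$, and put $z_a=(\sqrt{\beta+1-a_l})_{l\in[d]}$. These points have equal norms, so
$$\langle z_{a'},z_a-z_{a'}\rangle<0\quad\text{for }a\ne a'.\tag{1}$$
The system $\mathcal S_0$ has two kinds of constraints, with $s$ ranging over $[\beta+1]$:

- *grid* constraints $x_l\ge\sqrt s$, for $l\in[d]$;
- *caps* $\langle z_a,x-z_a\rangle\le\eta_{a,s}$, for $a\in A$, where $0<\eta_{a,1}<\dots<\eta_{a,\beta+1}<\eta$ and $\eta$ is small.

Let $T_a=\{x\ge z_a:\langle z_a,x-z_a\rangle\le\eta_{a,1}\}$, where vectors are compared coordinatewise.

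Suppose $x$ violates at most $\beta$ constraints. Counting grid violations shows that $x\ge z_a$ for some $a\in A$. One of the $\beta+1$ caps of $a$ holds, and all coordinates of $z_a$ are at least one, so $\|x-z_a\|_1<\eta$. For small $\eta$, every $x\ge z_a$ this close to $z_a$ violates exactly $\beta$ grid constraints. By (1), it strictly satisfies all caps of every $a'\ne a$. It therefore violates at most $\beta$ constraints exactly when it lies in $T_a$. This proves property 1.

To obtain $\mathcal S_v$, add $k$ constraints $\langle z_v,x-z_v\rangle\le-t$ with distinct small $t>0$. They fail on $T_v$ and, by (1), hold on every other simplex. This gives properties 2 and 3. Choose the $\eta_{a,1}$ to make the volumes nearly equal. The grid is simple, and generic choices of the other offsets keep all the systems simple.

The second construction also hides simplices deep inside the configuration. Put $b=\beta-k$ and identify $\mathbb R^d$ with
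$$E=\Big\{x\in\mathbb R^{d+1}:\sum_lx_l=b-\eta\Big\},\qquad 0<\eta<1.$$
The grid constraints are now $x_l\le s$, for $l\in[d+1]$ and $s\in\{0,\dots,b\}$. They form a simple system, because any $d$ coordinates are independent on $E$ and the $d+1$ coordinates cannot all be integers. For $a\in\mathbb Z_{\ge0}^{d+1}$ with sum $b$, let $T_a=\{x\in E:x\le a\}$. These simplices are congruent, and $a_l-\eta\le x_l\le a_l$ on $T_a$.

A point of $T_a$ violates exactly $b$ grid constraints. Conversely, suppose $x$ violates at most $b$, of which $a_l$ concern coordinate $l$. Then $x\le a$, so $\sum_l a_l\ge b-\eta$. This forces $\sum_l a_l=b$ and $x\in T_a$. Thus the minimum number of grid violations is $b$, and it is attained exactly on the simplices.

Choose a linear function $\ell$ that is nonconstant on $E$ and takes distinct values at the points $a$. For small $\eta$, the intervals $\ell(T_a)$ are disjoint. A *slab* is a pair of constraints $\ell\le t$ and $\ell\ge t'$ with $t<t'$. A point violates both if $t<\ell<t'$, and exactly one otherwise.

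Let $\mathcal S_0$ be the grid together with $k$ slabs whose intervals $(t,t')$ avoid every $\ell(T_u)$. Let $\mathcal S_v$ be the grid together with $k$ slabs whose intervals contain $\ell(T_v)$ and avoid the others. Choose the endpoints generically. Every point has at least $b+k=\beta$ violations, with equality exactly on the simplices outside the slabs. In $\mathcal S_v$, the cell $T_v$ has $b+2k=\beta+k$ violations. ∎

**Theorem 1.** *Let $d,k\ge1$, $\beta\ge0$ and $L\ge2$. Put*
$$M=(L-1)\max\left\{\binom{\beta+d-1}{d-1},\binom{\beta-k+d}{d}\right\}\ \ge\ \frac{L-1}{k+1}\binom{\beta+d}{d},$$
*where the second entry is zero if $\beta<k$. There are $M$ codes in general position, with $L$ classes, radius $\beta$ and surplus $k$, that have the same decodable region $K$ and the following property. Let $P$ be uniform on $K$ and let $\epsilon<1/(2M)$. If a learner makes at most $q$ queries, and on each code has error at most $\epsilon$ with probability at least $1-\delta$, then*
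$$q\ge(1-\delta)M-1.$$
*This holds even if the learner knows $P$ and may query any point of $K$.*

*Proof.* Take the larger haystack from Lemma 2. Choose $L-1$ interior points of $\mathcal X$ such that no difference of two is parallel to a hyperplane of any $\mathcal S_v$. Place a scaled copy of the haystack at each point. For a small enough scale, no hyperplane of one copy meets the convex hull of the simplices of another. Let $K$ be the union of all $M$ simplices.

We define one code for each simplex, say $T_v$ in copy $i^*$. Its hyperplanes are:

- those of $\mathcal S_v$ in copy $i^*$, and those of $\mathcal S_0$ in the other copies;
- for each pair of copies, $2\beta+k$ hyperplanes that separate the pair and miss the hull of every copy;
- $\beta$ *outer* hyperplanes that miss $\mathcal X$.

Class $i<L$ uses the constraints of copy $i$ as given, and orients every other hyperplane toward copy $i$. By properties 1 and 2, $K_i$ consists of the simplices of copy $i$, except that $T_v$ is omitted when $i=i^*$.

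Class $L$ orients the outer hyperplanes away from $\mathcal X$ and all others toward $T_v$. The outer constraints use up its $\beta$ permitted violations at every point of $\mathcal X$. Hence $K_L$ is the cell $T_v$, and the decodable region is $K$.

Classes located in different copies differ on $2\beta+k$ separating hyperplanes. Classes $i^*$ and $L$ differ on the $\beta$ outer hyperplanes and, by property 3, on at least $\beta+k$ members of $\mathcal S_v$. So the surplus is $k$.

Two flats become disjoint or transversal after a generic translation of one of them. Generic locations for the copies and the separating hyperplanes therefore give general position. We can equalize the code lengths by adding constraints that hold on all of $\mathcal X$.

Let $f_0$ label each simplex by the index of its copy. Fix the learner's random bits and answer its queries according to $f_0$. It queries at most $q$ simplices. On every code whose special simplex was not queried, its run and output are the same as on $f_0$. Each simplex has mass at least $1/(2M)$, so any two targets disagree on mass at least $1/M>2\epsilon$. The common output is therefore accurate for at most one of them. Averaging over the codes and the random bits gives $1-\delta\le(q+1)/M$.

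It remains to prove the inequality for $M$. Let $t=d/(\beta+d)$. The first binomial coefficient equals $t\binom{\beta+d}{d}$. For $\beta\ge k$, the second counts the $d$-subsets of $[\beta+d]$ that avoid $k$ given elements, so it is at least $(1-kt)\binom{\beta+d}{d}$. This also holds for $\beta<k$, where $kt\ge1$. Finally, $\max\{t,1-kt\}\ge1/(k+1)$. ∎

A uniform density on finitely many simplices has thick level sets. With $k=d+1$, these instances satisfy the hypotheses of BDM, so querying essentially every cluster is unavoidable in their setting.

Some loss for large $k$ is necessary. Take $d=1$, $L=2$ and $k=\beta+1$. A point between two points of $K_i$ violates at most $2\beta<\beta+k$ constraints of class $i$, so the classes do not interleave. A learner that knows $P$ can then binary search the components with $O(\log(\beta+2))$ labels.

We next show that surplus one is too small. For $k\le d$, define the two-class *orthant code* as follows. Take $k$ coordinate hyperplanes through an interior point of $\mathcal X$, and $2\beta$ hyperplanes missing $\mathcal X$. The codewords are opposite, and each class orients exactly $\beta$ of the latter hyperplanes away from $\mathcal X$. The surplus is $k$, and the classes are opposite orthants in the first $k$ coordinates.

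**Lemma 3.** *For $k=1$ and every $\beta$ and $d$, achieving error $\epsilon$ with probability at least $1/4$ requires $\log_2(1/\epsilon)-O(1)$ labels, even when $P$ is known.*

*Proof.* The orthant code is a threshold on the first coordinate, and $K=\mathcal X$ wherever the threshold lies. Under the uniform distribution, there are $\Omega(1/\epsilon)$ thresholds with pairwise disagreement above $2\epsilon$. Given its sample and random bits, a learner making $q$ queries has at most $2^q$ possible outputs. Each is accurate for at most one of these thresholds. ∎

## 5 The Unlabeled Rate

We now match Theorem 1 for every $k\ge2$ and determine the optimal error. Nearly coincident hyperplanes can inflate the surplus without visibly changing the problem, so we quantify general position.

**Definition 2.** For $0<\rho\le1$, an arrangement is *$\rho$-generic* if the following holds at every $x\in\mathcal X$. The matrix $W$ whose rows are the normals of the members within distance $\rho$ of $x$ satisfies $WW^\top\succeq\rho^2I$.

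By compactness, every arrangement in general position is $\rho$-generic for some $\rho$. It remains $\rho/2$-generic if its hyperplanes are translated by at most $\rho/2$.

The *contact order* $k^*$ of a code is the least number of the $h_j$ that vanish at a point lying in two different sets $K_i$. It is infinite if there is no such point. Thus $k^*\ge k$, and in general position $k^*=\infty$ whenever $k>d$.

Let $\mathcal K$ be the family of nonempty unions of closed cells in $\mathcal X$ of $\rho$-generic arrangements with at most $m$ hyperplanes besides the facets of $\mathcal X$. Its VC dimension is finite. The *pieces* of $K'\in\mathcal K$ are the closures of the components of its interior. Equivalently, they are the maximal unions of its cells that are connected through common facets. A hyperplane is *essential* for $K'$ if it meets $\partial K'$ in dimension $d-1$. The essential hyperplanes cover $\partial K'$, so $K'$ is a union of their cells.

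> **Algorithm 1: Minimum-volume learning.**
> 1. Choose $\hat K\in\mathcal K$ containing the sample, with volume within $1/n$ of the infimum.
> 2. If $\hat K$ has more than $L\binom{\beta+d}{d}$ pieces, or a piece with no sample point, output any classifier.
> 3. In each piece, query the sample point farthest from the union of the essential hyperplanes of $\hat K$.
> 4. Classify $x$ by the label of the nearest piece.

**Theorem 2.**

*(a) Suppose Assumption 1 holds, the arrangement is $\rho$-generic, and $k^*\ge2$. Algorithm 1 queries at most $L\binom{\beta+d}{d}$ labels. Its expected error is $O(n^{-k^*})$ if $k^*$ is finite, and $O(e^{-\Omega(n)})$ otherwise. The constants depend only on $d,m,\rho,c_{\rm lb},c_{\rm ub}$.*

*(b) Fix any code in general position with $k^*<\infty$. For all large $n$ there is a second code, obtained by translating $k^*$ hyperplanes by $O(1/n)$, with the following property. Under the uniform distributions on the decodable regions, every learner has expected error $\Omega(n^{-k^*})$ on one of the two codes, even if it sees all $n$ labels.*

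The orthant code has $k^*=k$, so the worst-case exponent is exactly $k$ for $2\le k\le d$.

We repeatedly use the following *move*. Let $x\in\mathcal X$, and let $J$ be the set of at most $d$ members within distance $\rho$ of $x$. Adding $W^\top(WW^\top)^{-1}t$ to $x$ changes their values by any prescribed vector $t\in\mathbb R^J$, and displaces $x$ by at most $\|t\|/\rho$. If $\|t\|\le\rho^2/2$, all other members keep their signs and stay at distance at least $\rho/2$.

Put $r=\rho^2/(2\sqrt d)$. Moving away from the nearby members shows that every cell contains a ball of radius $r$. Likewise, every facet contains a point at distance at least $r$ from all other members.

The next two lemmas are proved in the appendix.

**Lemma 4.** *There are $\eta_0,\Gamma>0$, depending only on $d,m,\rho$, such that the following holds. Suppose $K,K'\in\mathcal K$ and $\eta=\operatorname{Vol}(K\triangle K')\le\eta_0$. Then their essential hyperplanes can be written as the zero sets of affine functions $\ell_1,\dots,\ell_s$ and $\ell'_1,\dots,\ell'_s$ with unit normals, so that:*

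1. *$|\ell_j-\ell_j'|\le\Gamma\eta$ on $\mathcal X$;*
2. *$K$ and $K'$ consist of cells with the same sign vectors;*
3. *this matches their pieces, and matched pieces have Hausdorff distance at most $\Gamma\eta$.*

**Lemma 5.** *If Assumption 1 holds and $K\in\mathcal K$, then $\hat\eta=\operatorname{Vol}(K\triangle\hat K)$ satisfies $\Pr(\hat\eta>t/n)=O(e^{-\Omega(t)})$ for all $t>0$.*

*Proof of Theorem 2(a).* We first identify the pieces of $K$. Let $x\in K_i$. By a move, every sign pattern on the $h_j$ through $x$ occurs in a cell containing $x$. The cell that satisfies all these constraints of class $i$ lies in $K_i$. Hence $K_i$ is a union of cells, and $K\in\mathcal K$.

Any other cell of $K_i$ containing $x$ can be joined to that cell by correcting its violated signs one at a time. This passes through common facets and stays in $K_i$. So each component of $K_i$ lies in a single piece. Cells of different classes share no facet, because $k^*\ge2$. The pieces of $K$ are therefore exactly the components of the $K_i$. By Lemma 1 there are at most $L\binom{\beta+d}{d}$ of them.

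Fix a ball of radius $r$ in each cell of $K$. With probability $1-O(e^{-\Omega(n)})$, each concentric ball of radius $r/2$ contains a sample point, and $\hat\eta$ is below a sufficiently small constant. Assume this event.

By Lemma 4, the algorithm passes step 2. Each queried point is at distance at least $r/2-\Gamma\hat\eta>\Gamma\hat\eta$ from the essential hyperplanes of $\hat K$. It thus has the same sign vector for $K$ as for $\hat K$. So, almost surely, each piece of $\hat K$ receives the label of its matched piece.

Suppose $x\in K_i$ is classified as $i'\ne i$. Since $x$ is within $\Gamma\hat\eta$ of $\hat K$, it is within $\tau=2\Gamma\hat\eta$ of some $y\in K_{i'}$. Let $I=\{j:h_j(x)h_j(y)\le0\}$. For $j\in I$ we have $|h_j(x)|\le\tau$. Move $x$ to a point $z\in\mathcal X$ where these functions vanish and all other signs are unchanged. Then $z$ satisfies every constraint that $x$ or $y$ satisfies. Hence $z\in K_i\cap K_{i'}$, and so $|I|\ge k^*$.

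If $k^*=\infty$, it follows that there are no errors. Otherwise, every misclassified point is within $\tau$ of $k^*$ hyperplanes whose normals satisfy $WW^\top\succeq\rho^2I$. Such points of $\mathcal X$ have total volume $O(\tau^{k^*})$. The error is therefore $O(\hat\eta^{k^*})$, and Lemma 5 bounds its expectation by $O(n^{-k^*})$. ∎

*Proof of Theorem 2(b).* Choose $z\in K_i\cap K_{i'}$, with $i\ne i'$, such that $I=\{j:h_j(z)=0\}$ has size $k^*$. By a move, we may assume that $z$ is interior to $\mathcal X$. For each $j\in I$ we have $C_{ij}=-C_{i'j}$. Otherwise we could move $z$ off that hyperplane to the side both classes prefer, contradicting minimality.

Form the second code by replacing $h_j$ with $h_j-tC_{ij}$ for $j\in I$, where $t>0$ is small. Consider the points of a small fixed ball around $z$ that satisfy $0<C_{ij}h_j(x)<t$ for all $j\in I$. They have label $i$ under the first code and label $i'$ under the second. Their volume is $\Omega(t^{k^*})$.

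The codes agree outside $k^*$ slabs of width $t$. The two distributions of a labeled example are therefore within total variation distance $O(t)$. Take $t=c/n$ for a small constant $c$. The two labeled samples can then be coupled to coincide with probability at least $1/2$. When they coincide, the output errs for at least one of the codes at each of the points above. The two expected errors thus sum to $\Omega(t^{k^*})$. ∎

## 6 Polynomial Dependence on the Dimension

We return to classes separated by a gap, as in BDM. A polynomial sample determines $K$ only up to a set of small relative volume, and such a set can change the connectivity of $K$. We therefore need a version of Lemma 1 that depends only on volumes. Define
$$\Lambda=\Lambda(\beta)=\inf_{0<\theta<1}\theta^{-2d}(1-\theta)^{-\beta}=\Big(1+\frac{\beta}{2d}\Big)^{2d}\Big(1+\frac{2d}{\beta}\Big)^{\beta},$$
with $\Lambda(0)=1$. The first expression gives $\Lambda(2\beta)\le\Lambda^2$. The second gives
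$$\Lambda\le\min\left\{(2e)^\beta\binom{\beta+d}{d},\ \binom{\beta+d}{d}^4\right\}.$$
In this section $\mathcal X$ may be any convex body of diameter at most one, and general position is not needed.

**Lemma 6.** *Let $Q=\mathcal X\cap H_1\cap\dots\cap H_m$ have positive volume, where the $H_j$ are closed halfspaces. Let $Q_{-j}$ be the intersection with $H_j$ omitted. Then*
$$\sum_j\Big(1-\frac{\operatorname{Vol}(Q)}{\operatorname{Vol}(Q_{-j})}\Big)\le2d.$$

*Proof.* Discard the zero terms. The remaining halfspaces have distinct boundaries. Fix one of them. Let $f(t)$ be the $(d-1)$-volume of the section of $Q_{-j}$ at signed distance $t$ from $\partial H_j$, with $Q$ on the side $t\le0$. Put $G(t)=\int_t^\infty f$, so that the $j$th term is $G(0)/\operatorname{Vol}(Q_{-j})$.

By the Brunn–Minkowski inequality, $f$ is log-concave. Hence $G(t)/f(t)=\int_0^\infty f(t+s)/f(t)\,ds$ is nonincreasing where $f>0$. For $t\le0$ this gives
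$$f(t)\le F:=f(0)\operatorname{Vol}(Q_{-j})/G(0).$$

A probability density on $[0,\infty)$ that is bounded by $b$ has mean at least $1/(2b)$. The distance $a_j$ from the centroid of $Q$ to $\partial H_j$ is therefore at least $\operatorname{Vol}(Q)/(2F)$. Equivalently,
$$\frac{G(0)}{\operatorname{Vol}(Q_{-j})}\le\frac{2a_jf(0)}{\operatorname{Vol}(Q)}.$$
Now $a_jf(0)/d$ is the volume of the cone from the centroid over $Q\cap\partial H_j$. These cones lie in $Q$ and have disjoint interiors. Summing proves the lemma. ∎

A shrinking cube inside $\mathcal X$ shows that the constant $2d$ is sharp.

**Lemma 7.** *Given finitely many closed halfspaces, let $V(x)$ index those violated by $x$, and let $Q(x)=\{y\in\mathcal X:V(y)\subset V(x)\}$. Then*
$$\int_{\{x\in\mathcal X:\,|V(x)|\le\beta\}}\frac{dx}{\operatorname{Vol}(Q(x))}\le\Lambda(\beta).$$

*Proof.* For a set $R$ of indices, let $Q^R$ be the intersection of $\mathcal X$ with the corresponding halfspaces. Fix $x\in\mathcal X$ on none of their boundaries, so that $\operatorname{Vol}(Q(x))>0$. Let $R$ contain each index outside $V(x)$ independently with probability $\theta$, and put $\Phi_x(\theta)=\mathbb E[1/\operatorname{Vol}(Q^R)]$. Differentiating this polynomial and applying Lemma 6 gives
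$$\theta\,\Phi_x'(\theta)=\mathbb E\sum_{j\in R}\Big(\frac1{\operatorname{Vol}(Q^R)}-\frac1{\operatorname{Vol}(Q^{R\setminus j})}\Big)\le2d\,\Phi_x(\theta).$$
Thus $\Phi_x(\theta)\ge\theta^{2d}\Phi_x(1)=\theta^{2d}/\operatorname{Vol}(Q(x))$.

Now let $R$ sample *all* indices with probability $\theta$. The event $x\in Q^R$ has probability $(1-\theta)^{|V(x)|}$, and conditionally on it $R$ has the previous distribution. Taking integrals over null sets to be zero, we get
$$1\ge\mathbb E\int_{Q^R}\frac{dx}{\operatorname{Vol}(Q^R)}=\int_{\mathcal X}(1-\theta)^{|V(x)|}\Phi_x(\theta)\,dx\ge\theta^{2d}(1-\theta)^\beta\int_{|V(x)|\le\beta}\frac{dx}{\operatorname{Vol}(Q(x))}.$$
Optimizing over $\theta$ finishes the proof. ∎

Let $\kappa=c_{\rm ub}/c_{\rm lb}$ and $0<g,\epsilon\le1$. The algorithm uses the parameters
$$\gamma=\frac{\epsilon}{16\kappa L^2\Lambda^2},\qquad\zeta=\frac{\gamma\epsilon}{16\kappa L\Lambda},\qquad\eta=\frac{g\zeta}{16}.$$
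It outputs an arbitrary classifier if a step cannot be carried out.

> **Algorithm 2: Learning from convex blocks.**
> 1. Among codes with parameters $L,m,\beta$ whose decodable region contains the first half of the sample, choose one whose region $\hat K$ has volume $v>0$ within a factor $1+\eta$ of the infimum. Call its sets $\hat Q_i(x)$, for $x\in\hat K_i$, *blocks*. A block is *large* if its volume is at least $\gamma v$.
> 2. Say that two blocks *overlap* if their intersection has volume above $\gamma v/(2\Lambda)$. Select a maximal family of large blocks, no two of which overlap.
> 3. In each selected block, query the first point from the second half of the sample.
> 4. Given $x\in\hat K$, take the least $i$ with $x\in\hat K_i$. If $\hat Q_i(x)$ is large, output the label of a selected block that it overlaps. Label all other points arbitrarily.

**Theorem 3.** *Suppose Assumption 1 holds and different classes are at distance at least $g$. Algorithm 2 queries at most $L\Lambda$ labels, and has expected error at most $\epsilon$ on a sample of size*
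$$n=\tilde O\Big(\frac{m(d+L)(\kappa L\Lambda)^3}{g\,\epsilon^2}\Big).$$
*Moreover, there is a learner with the same label and error bounds whose sample size is polynomial in $m,d,L,\kappa,1/g,1/\epsilon$, uniformly in $\beta$.*

*Proof.* We first count the labels. Suppose more than $\Lambda$ selected blocks come from one estimated class $i$. Keep $s=\lfloor\Lambda\rfloor+1\le2\Lambda$ of them, say $B_1,\dots,B_s$. If $y\in B_a$, then $\hat Q_i(y)\subset B_a$. If $y$ lies in two of the blocks, then $\operatorname{Vol}(\hat Q_i(y))\le\gamma v/(2\Lambda)$. In either case,
$$\frac1{\operatorname{Vol}(\hat Q_i(y))}\ge\sum_{a:\,y\in B_a}\frac1{\operatorname{Vol}(B_a)}.$$
Integrating and applying Lemma 7 gives $\Lambda\ge s$, a contradiction.

Next we compare $\hat K$ with $K$. On $n$ points, codes produce at most $2^{Lm}(n+1)^{2(d+1)m}$ patterns of satisfied constraints. Their decodable regions therefore have VC dimension $\tilde O(m(d+L))$. By the net theorem, with probability at least $1-\epsilon/4$, every region containing the first half of the sample omits mass at most $\eta/\kappa$. Assume this event.

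Since $p\ge1/(\kappa\operatorname{Vol}(K))$ on $K$, we have $\operatorname{Vol}(K\setminus\hat K)\le\eta\operatorname{Vol}(K)$. The true code is a candidate, so $v\le(1+\eta)\operatorname{Vol}(K)$. It follows that
$$\operatorname{Vol}(\hat K\setminus K)\le4\eta v,\qquad \frac1{2\kappa v}\le p\le\frac{2\kappa}v\ \text{ on }K.$$

We claim that every block $B$ lies in one true class, its *main class*, apart from volume at most $\zeta v$. If one class fills at least half of $B\cap K$, isoperimetry bounds the total volume of the other classes in $B$ by $4\eta v/g$. Otherwise the classes can be split into two groups, each filling at least a third of $B\cap K$. Isoperimetry then gives $\operatorname{Vol}(B\cap K)\le12\eta v/g$. Adding $\operatorname{Vol}(B\setminus K)$ proves the claim. Since $2\zeta<\gamma/(2\Lambda)$, overlapping blocks have the same main class.

The main class of a selected block occupies volume at least $\gamma v/2$ in it, so the block has mass at least $\gamma/(4\kappa)$. The second half of the sample therefore meets all selected blocks except with probability $\epsilon/8$. A draw from $P$ conditioned on such a block misses its main class with probability at most $2\kappa\zeta/\gamma=\epsilon/(8L\Lambda)$. Hence all selected blocks receive their main labels, except with probability $\epsilon/4$.

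It remains to show that most test points belong to the main class of their own block. Concatenate the constraints of true class $i$ and estimated class $i'$. A point $x\in K_i\cap\hat K_{i'}$ violates at most $2\beta$ of them, and its convex set in this combined system is $Q_i(x)\cap\hat Q_{i'}(x)$. By Lemma 7, the points for which this set has volume below $\gamma v$ occupy volume at most $\gamma v\Lambda^2$. Over all pairs $(i,i')$, their mass is at most $2\kappa\gamma L^2\Lambda^2=\epsilon/8$.

For every other $x\in K_i\cap\hat K_{i'}$, the block $\hat Q_{i'}(x)$ contains volume at least $\gamma v>\zeta v$ of class $i$. It is therefore large and has main class $i$, so $x$ is labeled correctly. Since $P(K\setminus\hat K)\le\epsilon/8$, the error is at most $\epsilon/4$. Adding the failure probabilities bounds the expected error by $\epsilon$.

For the last assertion, the same pattern count shows that any code consistent with $n_0=\tilde O(m(d+L)/\epsilon)$ labeled examples has expected error at most $\epsilon$. Use this learner if $n_0\le L\Lambda$, and Algorithm 2 otherwise. In the second case $L\Lambda<n_0$, so the displayed sample size is polynomial. ∎

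The nearly linear dependence on $1/g$ cannot be improved. In Lemma 3, replace the threshold by $k\ge2$ parallel hyperplanes spanning a slab of width $g\le\epsilon/\sqrt d$. This gives surplus $k$ and gap $g$. A sample of size $n\le1/(4g\sqrt d)$ can be coupled to equal a uniform sample from the cube with probability at least $3/4$. A learner with error $\epsilon$ and success probability $1/2$ would then learn thresholds to error $2\epsilon$ with probability $1/4$. It therefore needs $\log_2(1/\epsilon)-O(1)$ labels.

## 7 Conclusion and Discussion

Under bounded densities and general position, distance $2\beta+2$ is the threshold for learning with an accuracy-independent number of labels. Above it, the label complexity is $L\binom{\beta+d}{d}$ up to a factor $O(k)$. Each further unit of distance raises the exponent of the error by one, until the classes separate at $2\beta+d+1$.

Two questions remain open. Our polynomial-sample learner pays a label count in which $2d$ takes the place of $d$, and we do not know whether some such price is necessary. Also, both algorithms solve a minimum-volume problem, and we do not know whether their guarantees can be attained in polynomial time.

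## References

- N. Alon and G. Kalai. A simple proof of the upper bound theorem. *European J. Combin.*, 1985.
- J.-Y. Audibert and A. Tsybakov. Fast learning rates for plug-in classifiers. *Ann. Statist.*, 2007.
- M.-F. Balcan, T. Dick and Y. Mansour. Label efficient learning by exploiting multi-class output codes. *AAAI*, 2017. arXiv:1511.03225.
- I. Bárány, M. Katchalski and J. Pach. Quantitative Helly-type theorems. *Proc. Amer. Math. Soc.*, 1982.
- A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.
- K. Clarkson. A bound on local minima of arrangements that implies the upper bound theorem. *Discrete Comput. Geom.*, 1993.
- K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 1989.
- S. Dasgupta. Analysis of a greedy active learning strategy. *NIPS*, 2004.
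- T. Dietterich and G. Bakiri. Solving multiclass learning problems via error-correcting output codes. *JAIR*, 1995.
- M. Dyer and A. Frieze. Computing the volume of convex bodies: a case where randomness provably helps. *Proc. Sympos. Appl. Math.*, 1991.
- P. Frankl. An extremal problem for two families of sets. *European J. Combin.*, 1982.
- E. Giné and V. Koltchinskii. Concentration inequalities and asymptotic results for ratio type empirical processes. *Ann. Probab.*, 2006.
- S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.
- A. Korostelev and A. Tsybakov. *Minimax Theory of Image Reconstruction*. Springer, 1993.
- G. Kumoi, H. Yagi, M. Kobayashi and S. Hirasawa. The reliability function of error-correcting output codes with noisy binary classifiers. arXiv:2611.33068, 2026.
- J. Matoušek. On geometric optimization with few violated constraints. *Discrete Comput. Geom.*, 1995.
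- S. Reisner, C. Schütt and E. Werner. Dropping a vertex or a facet from a convex polytope. *Forum Math.*, 2001.
- P. Rigollet. Generalization error bounds in semi-supervised classification under the cluster assumption. *JMLR*, 2007.
- D. Sharma. When can unlabeled data pools replace membership queries? arXiv:2610.41001, 2026.
- X. Shen and L. Wang. Generalization error for multi-class margin classification. arXiv:0708.3556, 2007.
- A. Singh, R. Nowak and X. Zhu. Unlabeled data: now it helps, now it doesn't. *NIPS*, 2008.

## 8 Appendix for the Unlabeled Rate

*Proof of Lemma 4.* If $\eta=0$ then $K=K'$, so assume $\eta>0$. Let $\ell$ be essential for $K$, with unit normal $w$. By a move, there is a point $z$ with $\ell(z)=0$ such that $K$ meets the open ball $B(z,r)$ in exactly one of the halves cut by $\ell$. Let $D$ be the disc of radius $r/2$ around $z$ in $\{\ell=0\}$, and let $|D|$ be its $(d-1)$-volume. Put $t=2\eta/|D|$, which is below $r/2$ if $\eta_0$ is small.

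For $y\in D$, suppose the segment $[y-tw,y+tw]$ misses $\partial K'$. Then it lies entirely inside or entirely outside $K'$, so a part of length $t$ lies in $K\triangle K'$. By Fubini's theorem, this happens on at most half of $D$. Hence some essential $\ell'$ of $K'$ satisfies $|\ell'|\le t$ on at least a fraction $1/(2m+4d)$ of $D$.

Let $u$ be the component of the normal of $\ell'$ orthogonal to $w$. If $u\ne0$, the set $\{|\ell'|\le t\}$ meets $\{\ell=0\}$ in a slab of width $2t/\|u\|$. This slab covers a constant fraction of $D$, so $\|u\|=O(t)$. In all cases $|\ell'(z)|\le t+\|u\|r=O(t)$. After choosing the sign of $\ell'$, the normals differ by $O(\eta)$ and $|\ell-\ell'|=O(\eta)$ on $\mathcal X$.

Two distinct essential hyperplanes of $K$ cannot be this close to each other, by $\rho$-genericity. So the assignment $\ell\mapsto\ell'$ is injective. Exchanging $K$ and $K'$ shows that it is a bijection. This proves part 1, with some constant $\Gamma_0$.

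Consider a cell of the $\ell_j$ that lies in $K$, with sign vector $\sigma$. It contains a ball of radius $r$. For small $\eta_0$, the concentric ball of radius $r/2$ also has sign vector $\sigma$ for the $\ell'_j$, and its volume exceeds $\eta$. It therefore meets $K'$ in positive volume, so the whole $\sigma$-cell of the $\ell'_j$ lies in $K'$. By symmetry, part 2 follows.

Two nonempty cells share a facet exactly when their sign vectors differ in one place. The pieces therefore correspond. Finally, move any point of the $\sigma$-cell a fraction $\Gamma_0\eta/r$ of the way to the center of its ball. The new point satisfies $\sigma_j\ell_j\ge\Gamma_0\eta$ for all $j$, so it lies in the $\sigma$-cell of the $\ell'_j$. This and the symmetric argument prove part 3, with $\Gamma=\Gamma_0/r$. ∎

*Proof of Lemma 5.* Enlarge $\Gamma$ so that $\Gamma\eta_0\ge1$. Let $U_s$ be the set of points of $K$ within distance $\Gamma s$ of an essential hyperplane of $K$. Then $P(U_s)=O(s)$, and $U_s=K$ for $s\ge\eta_0$. By Lemma 4, $\hat\eta\le s$ implies $K\setminus\hat K\subset U_s$.

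Suppose $s\ge4/n$ and $s/2<\hat\eta\le s$. Since $\operatorname{Vol}(\hat K)\le\operatorname{Vol}(K)+1/n$, we have
$$\operatorname{Vol}(K\setminus\hat K)\ge(\hat\eta-1/n)/2\ge s/8.$$
This is possible only if $P(U_s)\ge c_{\rm lb}s/8$. It also means that the complement of $\hat K$, which contains no sample point, has mass $\Omega(1)$ under $P$ conditioned on $U_s$.

If $P(U_s)\ge c_{\rm lb}s/8$, a Chernoff bound shows that $U_s$ receives $\Omega(sn)$ sample points, except with probability $e^{-\Omega(sn)}$. Apply the net theorem to the conditional distribution and the complements of the members of $\mathcal K$. It gives
$$\Pr(s/2<\hat\eta\le s)=O(e^{-\Omega(sn)}).$$
For $t\ge2$, sum this bound over $s=2^jt/n$ with $j\ge1$. For $t<2$ the claim is trivial. ∎
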